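# A Short Proof of the Probabilistic Learning Theorem for A\*

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Bramanti-Gregor and Davis that $A^*$ can learn an admissible heuristic from a non-admissible one while it solves problems. As in the original theorem, the graph is finite with positive arc lengths, and the problems are drawn independently from a distribution under which every solvable problem can occur. The proof is an induction on the number of arcs in one optimal path. It covers constant, linear and quadratic learning, and composite heuristics, at the same time.

The argument also bounds the duration of learning. If every solvable problem has an optimal path of at most $D$ arcs, then learning is complete after $D$ passes through the solvable problems, taken in any order. For constant learning, an example shows that $D$ passes may be needed.

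## 1 Introduction

An overestimating heuristic can lead $A^*$ to a poor solution. [Davis *et al.*, 1989] show how to rescale such a heuristic into an admissible one, $h_M$, by means of an upper bound function $MAXH$. This function is generally unknown, and [Bramanti-Gregor and Davis, 1991] estimate it from the searches which the estimate itself is guiding. Their Probabilistic Learning Theorem says that, on a finite graph with random problems, the learned heuristic becomes exactly $h_M$ with probability 1.

Their proof, the only one we know of, is an induction over the discontinuity points of $MAXH$. It maintains equality of $MAXH$ and its estimate on a growing interval, and a separate lemma converts this into equality of heuristics near the goal. Each step extends the interval across a flat piece, chooses a pair of nodes which attains the next jump, and waits for that pair to be drawn. The last piece is a special case. The argument is written out for constant learning with one heuristic.

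In this paper we show that the shape of $MAXH$ can be ignored. We follow a single inequality for a single problem: *the estimate, evaluated at the true distance, is at least the heuristic value.* When the later nodes of an optimal path satisfy this inequality, solving the problem makes the first node satisfy it too. This is the whole induction, and $MAXH$ does not appear in it. Its definition is used once, at the end, and so is randomness.

The ingredients have earlier sources. The observation that optimism beyond the start node yields an exact sample is from the proof of Bramanti-Gregor and Davis. The fact we need about $A^*$ is the argument of [Hart *et al.*, 1968]; that one optimal path suffices for it is well known (see [Dechter and Pearl, 1985], [Karpas and Domshlak, 2012], [Futuhi and Sturtevant, 2026]). We include its proof because, as [Christen *et al.*, 2025] point out, results about fixed heuristics cannot simply be quoted for changing ones. Counting arcs against passes is borrowed from the analysis of shortest path iteration [Bellman, 1958] and its asynchronous form [Bertsekas, 1982]. Our contribution is to see that this count can replace the analysis of $MAXH$.

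## 2 Notation and Preliminaries

The symbols below are used throughout.

| Symbol | Meaning |
|---|---|
| $G$ | Finite directed graph with positive arc lengths. |
| $k(m,n)$ | Distance from $m$ to $n$; $\infty$ if no path exists. |
| problem | A pair $(s,t)\in G\times G$, with start $s$ and goal $t$. It is *solvable* if $k(s,t)<\infty$. |
| $D$ | Least number such that every solvable problem has an optimal path of at most $D$ arcs. Thus $D$ is less than the number of nodes. |
| $H(m,n)$ | Given heuristic: a non-negative real, with $H(n,n)=0$. |
| $g(n)$ | Length of the best path from $s$ to $n$ recorded so far; $\infty$ before $n$ is generated. |

We use the standard $A^*$. Whenever $g(n)$ drops, $n$ receives a new parent and is placed on Open, or kept there. The *evaluation* of a node is its $g$-value plus its assigned heuristic value. A node of least evaluation is selected from Open, with ties broken arbitrarily. The search ends if this node is $t$; otherwise the node is expanded. The search fails if Open is empty. It always halts, whatever the heuristic values, since only finitely many path lengths lie below any bound.

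When a parent is assigned, the $g$-value of the child exceeds that of the parent by the length of their arc. While that parent is retained, the difference can only grow. Summing along the search tree gives

$$g(n)-g(m)\ \ge\ k(m,n)\qquad\text{for every ancestor } m \text{ of } n. \tag{2.1}$$

In the same way, the path returned has length at most $g(t)$. We say that $A^*$ *solves $(s,t)$ optimally* if it selects $t$ with $g(t)=k(s,t)$.

A *table* is a non-negative, non-decreasing, right-continuous step function $F$ on $[0,\infty)$. It rescales $H$ as follows:

$$h^t_F(n)=\begin{cases}\min\{x\ge 0: H(n,t)\le F(x)\} & \text{if such an } x \text{ exists,}\\ H(n,t) & \text{otherwise.}\end{cases} \tag{2.2}$$

The target heuristic $h^t_M$ is obtained by taking for $F$ the table¹

$$MAXH(x)=\max\{H(m,n): k(m,n)\le x\}. \tag{2.3}$$

¹ The 1991 paper defines $h^t_M$ by the upper line of (2.2) alone. That line applies whenever $k(n,t)<\infty$. The lower line only supplies a value at those dead ends where the original minimum does not exist.

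## 3 Learning and its Convergence

We recall the learning techniques of [Bramanti-Gregor and Davis, 1991], note the properties they share, and state the theorem.

### 3.1 The three kinds of learning.

The learner keeps a table $rMAXH$, initially zero, and carries it from each problem to the next. A node placed on Open is assigned the value $rh^t_M(n)$, given by (2.2) with $F$ the current $rMAXH$. Values already assigned need not be refreshed. To *take the sample* $(m,n,d)$ is to execute

$$rMAXH(x)\leftarrow\max\{rMAXH(x),\,H(m,n)\}\qquad\text{for all } x\ge d.$$

Thus the table never decreases over time. When a node $n$ is selected from Open,

- *quadratic learning* takes $(m,n,g(n)-g(m))$ for each ancestor $m$ of $n$;
- *linear learning* takes $(s,n,g(n))$;
- *constant learning* takes $(s,n,g(n))$ only if $n=t$.

We need just two properties of these rules. The first follows from (2.1), and the second is immediate.

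**(S1)** Every sample $(m,n,d)$ has $d\ge k(m,n)$.

**(S2)** Solving $(s,t)$ optimally, where $s\ne t$, produces the sample $(s,t,k(s,t))$.

### 3.2 Composite heuristics.

When several heuristics are given, each has its own tables $MAXH$ and $rMAXH$, and every sample updates all the learned tables. Then $rh^t_M$ and $h^t_M$ denote the maxima of the respective rescaled heuristics. In one variant, a component known to be admissible has no tables and enters both maxima unchanged.

Call a solvable problem $(n,t)$ *learned* if

$$H(n,t)\ \le\ rMAXH(k(n,t)) \tag{3.1}$$

for each heuristic $H$ which has a table. A learned problem stays learned. Inequality (3.1) says that $k(n,t)$ is a candidate for the minimum in (2.2). Hence, for single and composite heuristics alike,

$$(n,t)\text{ learned}\quad\Longrightarrow\quad rh^t_M(n)\le k(n,t). \tag{3.2}$$

### 3.3 The learning theorem.

Divide a sequence of problems into *rounds*. The first round ends as soon as every solvable problem has been posed and processed. The second round then begins and ends by the same rule, and so on. The "end of round 0" is the start of the session.

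**Theorem 3.1 (Probabilistic Learning Theorem).** Let $G$ be finite with positive arc lengths. Let $A^*(rh_M)$ use constant, linear or quadratic learning, with a single or a composite heuristic, on problems $P_1,P_2,\ldots$.

(a) If the sequence completes $D$ rounds, then from the end of round $D$ onward $rh^t_M=h^t_M$ for all $t\in G$, and every solvable problem posed is solved optimally.

(b) Suppose the problems are drawn independently from a distribution on $G\times G$ which gives every solvable problem positive probability.² Then, with probability 1, there is an $i$ such that these conclusions hold at all times after $P_1,\ldots,P_i$ have been processed.

Part (b) is Theorem 3.1 of [Bramanti-Gregor and Davis, 1991]. Part (a) is a deterministic strengthening. Both are proved in the appendix.

² This spells out the original hypothesis of randomly generated problems, which the original proof uses in the same way. It includes the uniform distribution.

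## 4 Speed of Learning

The remarks of this section are not needed for Theorem 3.1.

### 4.1 An upper bound.

Suppose problems are drawn independently and uniformly from the $N$ pairs in $G\times G$. While $j$ solvable problems are missing from the current round, each draw supplies one of them with probability $j/N$. So a round has expected length at most $N(1+\frac12+\cdots+\frac1N)\le N(1+\ln N)$. By Theorem 3.1(a), the expected number of problems before $rh_M$ becomes $h_M$ permanently is at most

$$DN(1+\ln N). \tag{4.1}$$

### 4.2 A slow example for constant learning.

Take nodes $v_0=t,v_1,\ldots,v_D$, with $D\ge1$, and let $L=D+1$. For $i\ge1$ there is an arc of length 1 from $v_i$ to $v_{i-1}$. For $i\ge2$ there is also an arc of length $L$ from $v_i$ to $t$. The optimal path from $v_i$ to $t$ has length $i$, and every other path has length at least $L$. Put $H(v_i,t)=iL$, and let $H$ be zero for all other goals.

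Use constant learning, and let $a$ be the largest $i$ for which $(v_i,t)$ has been solved optimally so far, or 0 if there is none. Then $rMAXH(x)\le aL$ for $x<L$, so (2.2) gives $rh^t_M(v_i)\ge L$ for all $i>a$. If $(v_i,t)$ is posed with $i\ge a+2$, the first expansion gives $t$ the evaluation $L$ and gives $v_{i-1}$ an evaluation of at least $L+1$. The long arc is returned. Hence $a$ rises by only one at a time, and only when $(v_{a+1},t)$ is posed.

Since $h^t_M(v_D)\le D<L$, convergence requires $a=D$. If each round lists every solvable problem once, with $(v_D,t),\ldots,(v_1,t)$ in that order, then all $D$ rounds are needed. With uniform draws the expected number of problems is at least $DN$, which is within a logarithmic factor of (4.1).

## 5 Conclusion

On a finite graph, the learning of $h_M$ proceeds backward along optimal paths, gaining at least one arc in each round. This observation proves the Probabilistic Learning Theorem without any study of the function being learned. Because it uses only (S1) and (S2), one argument serves all three kinds of learning, and no comparison between them is required.

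The bound obtained is a worst-case one. It does not explain the much faster learning which Bramanti-Gregor and Davis observed in the 8-puzzle.

## Appendix. Proof of Theorem 3.1

The first lemma is the classical argument for $A^*$. The second is the induction.

**Lemma A.1.** Let $s=n_0,\ldots,n_q=t$ be an optimal path, $q\ge1$. If $(n_1,t),\ldots,(n_q,t)$ are learned when $(s,t)$ is posed, then $A^*(rh_M)$ solves $(s,t)$ optimally.

*Proof:* Just before any selection after the first, let $j$ be the largest index with $g(n_j)=k(s,n_j)$. The expansion of $s$ made $j\ge1$. Node $n_j$ is on Open, for selecting it with this $g$-value would have ended the search (if $j=q$) or given $n_{j+1}$ its optimal $g$-value. By (3.2), its evaluation is at most $k(s,n_j)+k(n_j,t)=k(s,t)$. So the search cannot fail, and when $t$ is selected, $g(t)\le k(s,t)$. Δ

**Lemma A.2.** A problem having an optimal path of $q$ arcs is learned by the end of round $q$.

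*Proof:* We argue by induction on $q$. The case $q=0$ holds because $H(t,t)=0$. Let $s=n_0,\ldots,n_q=t$ be optimal, $q\ge1$. The problems $(n_1,t),\ldots,(n_q,t)$ have optimal paths of fewer than $q$ arcs, so they are learned before round $q$ begins. During that round $(s,t)$ is posed, and by Lemma A.1 it is solved optimally. By (S2) the sample $(s,t,k(s,t))$ is taken, which makes $(s,t)$ learned. Δ

*Proof of the theorem:* From the end of round $D$ onward, every solvable problem is learned, by Lemma A.2. So every solvable problem is solved optimally, by Lemma A.1 (the case $s=t$ is trivial). Moreover, for each heuristic with a table, $k(m,n)\le x$ implies

$$H(m,n)\le rMAXH(k(m,n))\le rMAXH(x).$$

Thus $MAXH\le rMAXH$. The reverse inequality always holds: by (S1), a sample affects $rMAXH(x)$ only if its pair is among those in (2.3). The tables are therefore equal, and so are the heuristics they define. This proves (a).

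Under the hypothesis of (b), with probability 1 each of the finitely many solvable problems is posed infinitely often. Then every round ends, and (a) applies. Δ

## References

[Bellman, 1958] Bellman R., On a routing problem, *Quarterly of Applied Mathematics* 16, 87-90, 1958.

[Bertsekas, 1982] Bertsekas D.P., Distributed dynamic programming, *IEEE Transactions on Automatic Control* 27, 610-616, 1982.

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *Proceedings of the 12th International Joint Conference on Artificial Intelligence*, 1991.

[Christen *et al.*, 2025] Christen R., Pommerening F., Büchner C., and Helmert M., A formalism for optimal search with dynamic heuristics (extended version), arXiv:2504.21131, 2025.

[Davis *et al.*, 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *Proceedings of the 11th International Joint Conference on Artificial Intelligence*, 303-308, 1989.

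[Dechter and Pearl, 1985] Dechter R. and Pearl J., Generalized best-first search strategies and the optimality of A\*, *Journal of the ACM* 32, 505-536, 1985.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A\*: theory and practice, *International Conference on Learning Representations*, 2026.

[Hart *et al.*, 1968] Hart P.E., Nilsson N.J., and Raphael B., A formal basis for the heuristic determination of minimum cost paths, *IEEE Transactions on Systems Science and Cybernetics* 4, 100-107, 1968.

[Karpas and Domshlak, 2012] Karpas E. and Domshlak C., Optimal search with inadmissible heuristics, *Proceedings of the 22nd International Conference on Automated Planning and Scheduling*, 92-100, 2012.
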